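# CLUSTER EFFECT OR CLUSTER COMPOSITION? MINIMAX ESTIMATION OF A RANDOM-EFFECT COVARIANCE

Claude

*Autonomous unpublished manuscript*

Zhang, Fan and Sun (2009) use cluster-level covariates to explain how regression effects differ between clusters, while assuming that all clusters draw their members from one distribution. This paper lets those covariates govern the composition of the clusters as well, and asks how accurately the covariance matrix of the random effects can then be estimated. Let the coefficient functions be $s$-Hölder in a $d$-dimensional index, and let the composition be $\gamma$-Hölder in $q$ cluster-level covariates, with $s,\gamma\in(0,1]$. With $m$ clusters of bounded size, root-$m$ estimation is possible if and only if $s/d+\gamma/q\ge1/4$. Below this threshold the minimax rate is determined, up to a constant factor when $s,\gamma<1$. It has an elbow at $s/d=2\gamma/q$, and on one side of the elbow it contains a negative power of $\log m$. The rate is attained by matching individuals and clusters at many resolutions simultaneously. It is also the detection boundary for testing whether random effects are present.

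*AMS subject classifications.* Primary 62G08, 62C20; secondary 62G10.

*Key words and phrases.* Varying-coefficient models, cluster-level variable, case mix, variance components, minimax rate.

## 1. Introduction.

1.1. *Preamble.* Members of a cluster resemble one another for two reasons. They share an unobserved cluster effect, and they tend to have similar covariates. Applied work distinguishes these as context and composition, or case mix; see Behrens et al. [2] for a recent example. A random-effect covariance is meant to measure the first after adjustment for the second.

Zhang, Fan and Sun [14] proposed the model

$$
(1.1)\qquad y_{ir}=X_{ir}^T\{\boldsymbol\alpha_0(U_{ir})+\mathbf A(U_{ir})Z_i+\mathbf e_i\}+Z_i^T\boldsymbol\beta(U_{ir})+\varepsilon_{ir}
$$

for individual $r=1,\dots,n_i$ of cluster $i=1,\dots,m$. Here $X_{ir}\in\mathbb R^p$ and $U_{ir}$ are individual covariates, and $Z_i\in\mathbb R^q$ describes the cluster. The random effect $\mathbf e_i$ has covariance $\Sigma$, and $\varepsilon_{ir}$ has variance $\sigma^2$. They prove root-$m$ asymptotic normality of an estimator of $\Sigma$ when $U$ is scalar, the coefficient functions have two derivatives, and the pairs $(X_{ir},U_{ir})$ are i.i.d. over all individuals. Thus $Z_i$ changes the effects of the covariates, but all clusters have the same composition. We ask what happens to the estimation of $\Sigma$ when $Z_i$ also influences who belongs to the cluster.

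Variance components in related nonparametric models are estimated by Ruckstuhl, Welsh and Carroll [9] and Sun, Zhang and Tong [12]. Li, Cai and Li [5] give minimax results for sparse linear mixed models. The influence of a rough mean has been studied mainly for the error variance of independent observations. Wang et al. [13] treat fixed designs. For a random design and an $s$-Hölder mean with $s\le1$, the rate is $m^{-1/2}\vee m^{-4s/(4s+d)}$; see Robins et al. [7], Shen et al. [11] and Aronow and Lopatto [1]. The case $s>1$ is treated in [1] and by Dobriban et al. [3]. Those problems involve one level of sampling and one space in which to match observations. We know of no earlier minimax result for $\Sigma$ with a nonparametric mean and cluster-dependent composition.

1.2. *A motivating example.* The clusters in [14] are the sampling units of a fertility survey in Bangladesh. The individual covariates include education and year of marriage, and one would expect their distribution to depend on the kind of place being sampled. If $Z_i$ is categorical, as it is there, clusters can be compared within categories. The difficulty arises when $Z_i$ is continuous, as location, average income or distance to a clinic would be.

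Consider the simplest case $y_{ir}=\vartheta(U_{ir})+e_i+\varepsilon_{ir}$, where the members of cluster $i$ are drawn from a density $f(\cdot\mid Z_i)$. Then

$$
\operatorname{cov}(y_{i1},y_{i2})=\operatorname{var}(e_i)+\operatorname{var}\Big\{\int\vartheta(u)f(u\mid Z_i)\,du\Big\}.
$$

The last term vanishes if all clusters have the same composition. Otherwise it must be removed. One can compare individuals with similar $U$, which uses the smoothness of $\vartheta$. One can also compare clusters with similar $Z$, which uses the smoothness of $f$ in $z$. We show that the two kinds of smoothness add, and find the best way to combine the two comparisons.

We work with the full model (1.1), written as

$$
y_{ir}=\Gamma_{ir}^T\boldsymbol\theta(U_{ir})+X_{ir}^T\mathbf e_i+\varepsilon_{ir},\qquad
\Gamma_{ir}=(X_{ir}^T,\;Z_i^T\otimes X_{ir}^T,\;Z_i^T)^T,
$$

with $U_{ir}\in[0,1]^d$ and $Z_i\in[0,1]^q$. Given $Z_i=z$, the pairs $(X_{ir},U_{ir})$ are i.i.d. from an unknown law $P_z$. The function $\boldsymbol\theta$ is $s$-Hölder, and $z\mapsto P_z$ is $\gamma$-Hölder in Hellinger distance. The density of $U$ need not be smooth in $u$. Throughout,

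$$
\bar s=s/d,\qquad \bar\gamma=\gamma/q,\qquad \kappa=\max(\bar s,2\bar\gamma).
$$

Section 2 constructs the estimator. Section 3 gives its rate and the matching lower bound, and Section 4 treats the hypothesis $\Sigma=0$. The conditions and proofs are in the Appendix.

## 2. Estimation procedure.

Split the clusters into disjoint groups $I_0,\dots,I_4$, each of size $m_0=\lfloor m/5\rfloor$. Only the first two members of a cluster are used. All inverses below are Moore–Penrose inverses.

2.1. *Matched residuals.* Let $\Omega(u)=E(\Gamma\Gamma^T\mid U=u)$. Divide $[0,1]^d$ into $\lceil m^{1/(3d)}\rceil^d$ equal cubes. On each cube, regress the entries of $\Gamma_{i1}\Gamma_{i1}^T$, $i\in I_0$, on the polynomials in $U_{i1}$ of degree less than $d$. Call the result $\hat\Omega$. For $a\in I_3\cup I_4$, the vector

$$
\tilde{\boldsymbol\theta}_a=\hat\Omega(U_{a1})^{-1}\Gamma_{a1}y_{a1}
$$

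is a noisy but nearly unbiased reading of $\boldsymbol\theta(U_{a1})$.

Let $M$ be the power of two in $[m,2m)$, and put $v_j=2^{-j}/M$. Halving $[0,1]^d$ repeatedly, cycling through the coordinates, gives nested partitions $\mathcal U_j$, $j\ge0$, into boxes of volume $v_j$. Their sides lie between $v_j^{1/d}/2$ and $2v_j^{1/d}$. Define partitions $\mathcal Z_k$ of $[0,1]^q$ in the same way. Let $K_j(u,u')$ equal $v_j^{-1}$ if $u$ and $u'$ share a box of $\mathcal U_j$, and zero otherwise. Define $H_k(z,z')$ likewise from $\mathcal Z_k$. For $i\in I_1\cup I_2$ and $r=1,2$, set

$$
R^j_{ir}=\frac1{m_0}\sum_{a\in I_{2+r}}K_j(U_{ir},U_{a1})\,X_{ir}(y_{ir}-\Gamma_{ir}^T\tilde{\boldsymbol\theta}_a),
\qquad
G^j_{ir}=\frac1{m_0}\sum_{a\in I_{2+r}}K_j(U_{ir},U_{a1})\,X_{ir}X_{ir}^T.
$$

The two members of a cluster are matched to different groups, as in the double cross-fitting of Newey and Robins [6].

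2.2. *Estimation of $\Sigma$.* For a finite set $\mathcal C$ of triples $\nu=(j,k,l)$, let

$$
\hat{\mathbf B}=\frac1{|\mathcal C|m_0^2}\sum_{\nu\in\mathcal C}\sum_{i\in I_1}\sum_{i'\in I_2}H_k(Z_i,Z_{i'})\,R^j_{i1}(R^l_{i2}-R^l_{i'2})^T,
$$

$$
\hat{\mathbf D}=\frac1{|\mathcal C|m_0^2}\sum_{\nu\in\mathcal C}\sum_{i\in I_1}\sum_{i'\in I_2}H_k(Z_i,Z_{i'})\,G^l_{i2}\otimes G^j_{i1}.
$$

The estimator is defined by

$$
(2.1)\qquad \operatorname{vec}(\hat\Sigma)=\hat{\mathbf D}^{-1}\operatorname{vec}(\hat{\mathbf B}).
$$

Projecting it onto the nonnegative definite matrices can only reduce its Frobenius error.

If $\bar s+\bar\gamma\ge1/4$, take $\mathcal C=\{(0,0,0)\}$, and put $L=0$ and $\ell_1=\ell_2=1$. Otherwise take

| Regime | $\mathcal C$ | $\ell_1$ | $\ell_2$ |
|---|---|---|---|
| $\bar s>2\bar\gamma$ | $\{(j,0,l):j+l=L\}$ | $\log m$ | $\log m$ |
| $\bar s=2\bar\gamma$ | $\{(j,k,l):j+k+l=L\}$ | $\log m$ | $(\log m)^2$ |
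| $\bar s<2\bar\gamma$ | $\{(0,L,0)\}$ | $1$ | $1$ |

with

$$
(2.2)\qquad L=\Big\lfloor(2\kappa+1)^{-1}\log_2\big(m^{1-4\bar s-4\bar\gamma}\ell_2/\ell_1^2\big)\Big\rfloor .
$$

To explain this choice, a single triple has variance of order at most $2^{j+k+l}/m$ and bias of order at most $m^{-2\bar s-2\bar\gamma}2^{-\bar s(j+l)-2\bar\gamma k}$. Finer matching should therefore go to whichever comparison reduces the bias faster. When several triples tie, averaging them divides the variance bound by $\ell_2$. It also divides the bias bound by $\ell_1$, because the composition cannot be aligned with the roughness of $\boldsymbol\theta$ at all resolutions at once. Hyperbolic sets of resolutions were used for a different purpose, the truncation of higher-order influence functions, in [7].

## 3. Asymptotic properties.

Put $\delta_m=m^{-1/2}$ if $\bar s+\bar\gamma\ge1/4$. If $\bar s+\bar\gamma<1/4$, put

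$$
(3.1)\qquad
\delta_m=\begin{cases}
m^{-(3\bar s+2\bar\gamma)/(2\bar s+1)}\,(\log m)^{-(\bar s+1)/(2\bar s+1)},&\bar s>2\bar\gamma,\\[2pt]
m^{-4\bar s/(2\bar s+1)}\,(\log m)^{-1},&\bar s=2\bar\gamma,\\[2pt]
m^{-(2\bar s+4\bar\gamma)/(4\bar\gamma+1)},&\bar s<2\bar\gamma.
\end{cases}
$$

Let $\mathcal P$ be the class of distributions satisfying conditions (1)–(6) in the Appendix. Matrix norms without a subscript are Frobenius norms.

THEOREM 1. *Let $0<s\le1$ and $0\le\gamma\le1$. There is a constant $C$ such that, for every $x>0$,*

$$
\limsup_{m\to\infty}\ \sup_{P\in\mathcal P}P\big(\|\hat\Sigma-\Sigma\|>x\delta_m\big)\le C/x^2 .
$$

THEOREM 2. *Let $0<s,\gamma<1$, and let the constant $C_0$ in the conditions exceed a number depending only on $p$ and $q$. For every $\eta>0$ there is $c>0$ such that*

$$
\liminf_{m\to\infty}\ \inf_{\tilde\Sigma}\ \sup_{P\in\mathcal P}P\big(\|\tilde\Sigma-\Sigma\|\ge c\delta_m\big)\ge\tfrac12-\eta,
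$$

*where the infimum is over all estimators. The bound also holds when $s=1$ or $\gamma=1$, provided that $\delta_m$ is replaced by $\delta_m(\log m)^{-4}$ if $\bar s+\bar\gamma<1/4$.*

The lower bound does not come from ignorance of the marginal design. In its proof the errors and random effects are normal, $Z$ and $U$ are each exactly uniform, and $\Omega$ is a known constant matrix. Moreover, $f(u\mid z)$ tends to one uniformly.

COROLLARY 1. *For $s,\gamma\in(0,1]$ and $C_0$ as in Theorem 2, $\Sigma$ can be estimated at rate $m^{-1/2}$ uniformly over $\mathcal P$ if and only if $s/d+\gamma/q\ge1/4$.*

For a scalar index, as in [14], the condition is $s\ge1/4-\gamma/q$. Two members per cluster suffice, and no within-cluster Gram matrix is inverted.

REMARK 1. Take $d=q=5$ and $s=\gamma=1/2$. Then $\delta_m=m^{-3/7}$. Letting $s\downarrow0$ in (3.1) gives the exponent $2/7$, and letting $\gamma\downarrow0$ gives $1/4$. Using both kinds of smoothness is therefore much better than using either one.

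REMARK 2. When $\gamma=0$, condition (3) is vacuous and the composition may vary arbitrarily with $z$. For $s<d/4$, Theorem 1 then gives the exponent $3s/(2s+d)$. It is optimal, by Theorem 2 with $\gamma$ arbitrarily small. It is strictly smaller than the exponent $4s/(4s+d)$ for the total variance $\operatorname{var}(e_i)+\sigma^2$ in the example of Section 1.2. Splitting the unexplained variance between the two levels can thus be polynomially harder than estimating it.

REMARK 3. The estimator needs $s$ and $\gamma$ below the threshold. We do not treat adaptation or limit distributions, nor smoothness greater than one below the threshold.

## 4. Hypothesis test.

In their data analysis, the authors of [14] find small estimated random effects and conclude that $Z_i$ explains most of the within-cluster correlation. The corresponding testing problem is

$$
H_0:\Sigma=0\quad\longleftrightarrow\quad H_1:\|\Sigma\|\ge x\delta_m .
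$$

The risk of a test is the sum of its largest error probabilities under $H_0$ and $H_1$, within $\mathcal P$.

THEOREM 3. *Let $0<s,\gamma<1$, let $C_0$ be as in Theorem 2, and let $\eta>0$. If $x$ is large enough, the test that rejects when $\|\hat\Sigma\|>x\delta_m/2$ has risk at most $\eta$ for all large $m$. If $x$ is small enough, every test has risk at least $1-\eta$ for all large $m$.*

Random effects whose covariance is of smaller order than $\delta_m$ therefore cannot be distinguished from differences in composition.

## APPENDIX

The class $\mathcal P$ is defined by the following conditions, with fixed $N\ge2$ and $C_0\ge2$.

(1) The cluster sizes are nonrandom, with $2\le n_i\le N$, and the clusters are independent. The $Z_i$ have a common density on $[0,1]^q$ bounded by $C_0$. Given $Z_i=z$, the $(X_{ir},U_{ir})$ are i.i.d. with law $P_z$.

(2) Under $P_z$, $|X|\le C_0$ and $E(XX^T)\succeq C_0^{-1}I$. The density $f(\cdot\mid z)$ of $U$ on $[0,1]^d$ takes values in $[C_0^{-1},C_0]$.

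(3) $\int(\sqrt{dP_z}-\sqrt{dP_{z'}})^2\le C_0^2|z-z'|^{2\gamma}$.

(4) $|\boldsymbol\theta(u)|\le C_0$ and $|\boldsymbol\theta(u)-\boldsymbol\theta(u')|\le C_0|u-u'|^s$.

(5) $\Omega(u)\succeq C_0^{-1}I$, and the entries of $\Omega$ have continuous partial derivatives up to order $d$, bounded by $C_0$.

(6) The $\mathbf e_i$ are i.i.d., and so are the $\varepsilon_{ir}$. They are independent of each other and of the covariates, with mean zero and fourth moments at most $C_0$.

For $d=1$, condition (5) corresponds to the assumptions on $\Omega$ in conditions (4) and (9) of [14].

We write $C$ for constants independent of $m$ and $P$, and "polylog" for a fixed power of $\log m$. Put $|\nu|=j+k+l$. The operations $\wedge$ and $\vee$ act coordinatewise. When $\bar s+\bar\gamma<1/4$, (2.2) gives $L\asymp\log m$, $|\mathcal C|\asymp\ell_2$ and

$$
\text{(A.1)}\qquad \delta_m\asymp\ell_1^{-1}m^{-2\bar s-2\bar\gamma}2^{-\kappa L}\asymp\{2^L/(m\ell_2)\}^{1/2}.
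$$

Lemmas 1 and 2 serve the upper bound, and Lemmas 3–5 the lower bound.

LEMMA 1. *With probability $1-O(m^{-1})$, $\sup_u\|\hat\Omega(u)-\Omega(u)\|\le Cm^{-1/3}(\log m)^{1/2}$.*

PROOF. Each cube has volume $v\asymp m^{-1/3}$. On it, each entry of $\Omega$ is within $Cv$ of a Taylor polynomial of degree less than $d$. Subtract this polynomial from the response, use monomials rescaled to the cube, and divide the normal equations by $m_0v$. The Gram matrix then has expectation bounded below by a positive multiple of $I$, and the right side has expectation $O(v)$. By Bernstein's inequality, both are within $C\{\log m/(mv)\}^{1/2}$ of their expectations with probability $1-O(m^{-2})$. A union bound over the cubes completes the proof. $\square$

In Lemma 2 and the proof of Theorem 1 we condition on group $I_0$ and assume the event of Lemma 1. Then

$$
E(\tilde{\boldsymbol\theta}_a\mid U_{a1}=u)=\boldsymbol\theta(u)+\mathbf b(u),\qquad \|\mathbf b\|_\infty\le Cm^{-1/3}(\log m)^{1/2}.
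$$

Let $f$ be the marginal density of $U$, and define

$$
\mathbf d_j(u)=\int K_j(u,u')\{\boldsymbol\theta(u)-\boldsymbol\theta(u')-\mathbf b(u')\}f(u')\,du',
\qquad
\mu_j(z)=E\{X\Gamma^T\mathbf d_j(U)\mid Z=z\}.
$$

LEMMA 2. *If $\bar s\le1/4$, then $\sum_{j=0}^Lv_j^{-2\bar s}|\mu_j(z)-\mu_j(z')|^2\le C|z-z'|^{2\gamma}$.*

PROOF. Let $f_j$ be the average of $f$ over the boxes of $\mathcal U_j$. Let $\bar{\boldsymbol\theta}_j$ be the conditional mean of $\boldsymbol\theta(U)$ given its box. Then $\mathbf d_j$ differs from $\mathbf d_j^0=f_j(\boldsymbol\theta-\bar{\boldsymbol\theta}_j)$ by at most $C\|\mathbf b\|_\infty$. Since the partitions are nested, for $j\le j'$,

$$
0\le E\{\mathbf d_j^0(U)^T\mathbf d^0_{j'}(U)\}=E\{f_jf_{j'}|\boldsymbol\theta-\bar{\boldsymbol\theta}_{j'}|^2\}\le C(v_jv_{j'})^{\bar s}2^{-\bar s(j'-j)} .
$$

The Gram matrix of the functions $v_j^{-\bar s}\mathbf d_j^0$ therefore has bounded operator norm.

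Next, $2^L\le m^{1-4\bar s}$ and $\bar s(2-4\bar s)\le1/4$, so $v_L^{-\bar s}\le Cm^{1/4}$. Hence $\sum_{j\le L}v_j^{-2\bar s}\|\mathbf b\|_\infty^2\le C$. These two bounds give, for all real $x_j$,

$$
\Big\|\sum_{j\le L}x_jv_j^{-\bar s}\mathbf d_j\Big\|_2\le C\Big(\sum x_j^2\Big)^{1/2}.
$$

By (2), (3), the Cauchy–Schwarz inequality and the Lipschitz dependence of $\Gamma$ on $z$, the map

$$
\mathbf h\mapsto E\{X\Gamma^T\mathbf h(U)\mid Z=z\}-E\{X\Gamma^T\mathbf h(U)\mid Z=z'\}
$$

has norm at most $C|z-z'|^\gamma$ on $L^2$. Apply each coordinate of this map to the sum above, and maximize over unit vectors $(x_j)$. $\square$

For the lower bound, let $\gamma>0$ and $\bar s+\bar\gamma<1/4$. Put $\lambda_1=(1+\bar s/\kappa)/2$ and $\lambda_2=(1+2\bar\gamma/\kappa)/2$, both in $(1/2,1]$, and define

$$
\mathcal D=\{\nu\in\mathbb N_0^3:\lambda_1(j+l)+\lambda_2k\le L\},\qquad
\chi_\nu=\sum_{\iota\in\{0,1\}^3}(-1)^{|\iota|}\mathbf 1(\nu+\iota\in\mathcal D).
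$$

The $\chi_\nu$ are the coefficients of the sparse-grid combination technique of Smolyak [10] and Griebel, Schneider and Zenger [4]. Let $\mathcal S=\{\nu\in\mathbb N_0^3:\chi_\nu\ne0\}$. For a sequence $(x_j)$, write $\nabla x_j=x_j-x_{j-1}$, with $x_{-1}=0$.

LEMMA 3.

(a) *For any three sequences, $\sum_\nu\chi_\nu x_jw_kx'_l=\sum_{\nu\in\mathcal D}\nabla x_j\nabla w_k\nabla x'_l$.*

(b) *$\mathcal S\subset\mathcal D\subset[0,2L]^3$ and $|\chi_\nu|\le4$. At most six elements of $\mathcal S$ have two prescribed coordinates.*

(c) *$\sum_{\nu,\nu'\notin\mathcal D}2^{-|\nu\vee\nu'|}\le C\ell_22^{-L}$.*

PROOF. Part (a) is summation by parts. If $\chi_\nu\ne0$, then $\nu\in\mathcal D$ and $\nu+(1,1,1)\notin\mathcal D$. Thus $L-3<\lambda_1(j+l)+\lambda_2k\le L$, which gives (b).

For (c), the inequality

$$
2^{-|\nu\vee\nu'|}\le\tfrac12(2^{-|\nu|}+2^{-|\nu'|})\,2^{-\|\nu-\nu'\|_1/2}
$$

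reduces the problem to bounding $\sum_{\nu\notin\mathcal D}2^{-|\nu|}$.

If $\bar s>2\bar\gamma$, then $\lambda_2<1=\lambda_1$, and this sum is at most $C\sum_k2^{-k}L2^{-L+\lambda_2k}\le CL2^{-L}$. If $\bar s<2\bar\gamma$, then $\lambda_1<1=\lambda_2$, and it is at most $C\sum_{j,l}2^{-(j+l)}2^{-L+\lambda_1(j+l)}\le C2^{-L}$. If $\bar s=2\bar\gamma$, it is at most $CL^22^{-L}$. $\square$

Let $\varsigma=\min(\bar s,\bar\gamma)$ and $K_0=\lceil3/\varsigma\rceil$. Let $\pi$ be the Gauss–Hermite law with $K_0+1$ atoms, whose moments agree with those of $N(0,1)$ up to order $2K_0+1$. Write $E_\pi$ and $E_G$ for expectation over independent variables with laws $\pi$ and $N(0,1)$, respectively.

LEMMA 4. *Let $\Lambda$ be a polynomial of degree at most two in at most polylog variables, with coefficients bounded by $m^{-\varsigma}$ polylog. Then $E_\pi e^\Lambda=E_Ge^\Lambda+O(m^{-3})$, and both expectations are $1+o(1)$.*

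PROOF. The polynomial $\sum_{n\le K_0}\Lambda^n/n!$ has the same expectation under both laws, and this is $1+o(1)$. The remainder is bounded by $|\Lambda|^{K_0+1}e^{|\Lambda|}$. Since $|\Lambda(x)|\le(1+|x|^2)m^{-\varsigma}$ polylog, its expectation under either law is at most $m^{-\varsigma(K_0+1)}$ polylog. $\square$

In the lower bound all clusters have size $N$, and $M$ is redefined as the power of two in $[A_0m,2A_0m)$ for a large constant $A_0$. The volumes $v_j$ and the partitions change accordingly. Individuals are denoted by $a,b,a',b'$, and $Z_a$ is the covariate of the cluster containing $a$.

Two individuals have a *$U$-link* if $\|U_a-U_b\|_\infty\le4v_0^{1/d}$. Two clusters have a *$Z$-link* if $\|Z_i-Z_{i'}\|_\infty\le4v_0^{1/q}$. The connected classes of these relations are called $U$-groups and $Z$-groups. Let $\mathcal H$ be the bipartite multigraph on the groups in which each individual is an edge joining its $U$-group to its $Z$-group. Let $\mathcal F$ be the event that $\mathcal H$ is a forest and that each of its components contains at most $\log m$ clusters.

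LEMMA 5. *Suppose the vectors $(Z_i,U_{i1},\dots,U_{iN})$ are i.i.d. with density at most 2. For large $A_0$, $P(\mathcal F^c)\le C/A_0+o(1)$, where $C$ does not depend on $A_0$.*

PROOF. Given a cycle of $\mathcal H$, join its consecutive edges by self-avoiding chains of links inside the groups that it visits. This produces a closed walk on the clusters with some number $n\ge1$ of links. There are at most $\{m(N^2+1)\}^n$ such walks, and each involves at most $n$ clusters. The links form disjoint paths on the variables $U_a$ and $Z_i$, so they all occur with probability at most $(C/M)^n$. A cycle therefore exists with probability at most $\sum_{n\ge1}(C/A_0)^n$.

A component with at least $n$ clusters contains a tree of links on $n$ clusters. The expected number of these trees is at most

$$
\binom mn n^{n-2}(C/M)^{n-1}\le me^n(C/A_0)^{n-1}.
$$

This tends to zero for $n=\lceil\log m\rceil$ and large $A_0$. $\square$

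PROOF OF THEOREM 1. If $\bar s>1/4$, lower $s$ to $d/4$. This changes neither $\hat\Sigma$ nor $\delta_m$.

*Bias.* Put $G_j(z)=E\{f_j(U)XX^T\mid Z=z\}$, so that $G_j(z)\succeq C_0^{-2}I$. Given $(Z_i,\mathbf e_i)$, the vectors $R^j_{i1}$ and $R^l_{i2}$ are independent, and

$$
E(R^j_{ir}\mid Z_i,\mathbf e_i)=G_j(Z_i)\mathbf e_i+\mu_j(Z_i).
$$

Let $Z,Z'$ be independent copies of $Z_1$. Since $1\le EH_k(Z,Z')\le C_0$,

$$
E\hat{\mathbf D}=|\mathcal C|^{-1}\sum_{\nu\in\mathcal C}E\{H_k(Z,Z')\,G_l(Z)\otimes G_j(Z)\}\succeq C_0^{-4}I .
$$

By the symmetry of $H_k$, we have $\operatorname{vec}(E\hat{\mathbf B})=(E\hat{\mathbf D})\operatorname{vec}(\Sigma)+\operatorname{vec}(\mathbf R)$, where

$$
\mathbf R=\frac1{2|\mathcal C|}\sum_{\nu\in\mathcal C}E\big[H_k(Z,Z')\{\mu_j(Z)-\mu_j(Z')\}\{\mu_l(Z)-\mu_l(Z')\}^T\big].
$$

Fix $k$. On $\mathcal C$ we have $j+l=L-k$, and on the support of $H_k$ we have $|Z-Z'|^{2\gamma}\le Cv_k^{2\bar\gamma}$. By the Cauchy–Schwarz inequality and Lemma 2, all terms with this $k$ together contribute at most

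$$
C|\mathcal C|^{-1}m^{-2\bar s-2\bar\gamma}\,2^{-\bar s(L-k)-2\bar\gamma k}.
$$

For every $k$ that occurs in $\mathcal C$, the last factor equals $2^{-\kappa L}$. The number of such $k$ is at most $C|\mathcal C|/\ell_1$. Thus $\|\mathbf R\|\le C\delta_m$, by (A.1) below the threshold and directly otherwise.

*Variance.* Each entry of $\hat{\mathbf B}$ or $\hat{\mathbf D}$ is a sum of at most two averages, over $(i,i',a,b)\in I_1\times I_2\times I_3\times I_4$ and $\nu\in\mathcal C$, of terms

$$
K_j(U_{i1},U_{a1})\,H_k(Z_i,Z_{i'})\,K_l(U_{i^*2},U_{b1})\,\Upsilon .
$$

Here $i^*$ is $i$ or $i'$, and $E(\Upsilon^2\mid\text{covariates})\le C$. The three kernels form a tree on the four indices.

Consider two terms, with triples $\nu$ and $\nu'$, whose indices agree in exactly $n\ge1$ positions. There are at most $m_0^{8-n}$ such pairs of index vectors. To bound the expected product, replace the bounded joint density of the $U$'s and $Z$'s by Lebesgue measure. The integral then splits into three factors, one for each edge of the tree.

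A factor equals one unless both ends of its edge are shared. If both are shared, it is at most $2m2^{j\wedge j'}$, or the analogous quantity for $k$ or $l$. At most $n-1$ edges have both ends shared. The expected product is therefore at most $Cm^{n-1}2^{|\nu\wedge\nu'|}$ in absolute value. Since $|\nu\wedge\nu'|=L-\|\nu-\nu'\|_1/2$ on $\mathcal C$, each entry has variance at most

$$
\frac C{m|\mathcal C|^2}\sum_{\nu,\nu'\in\mathcal C}2^{|\nu\wedge\nu'|}\le\frac{C2^L}{m|\mathcal C|}\le C\delta_m^2 .
$$

It follows that $\hat{\mathbf D}\succeq C_0^{-4}I/2$ with probability tending to one. On that event,

$$
\operatorname{vec}(\hat\Sigma-\Sigma)=\hat{\mathbf D}^{-1}\{\operatorname{vec}(\hat{\mathbf B})-\hat{\mathbf D}\operatorname{vec}(\Sigma)\}.
$$

The expression in braces has second moment at most $C\delta_m^2$, and Markov's inequality completes the proof. $\square$

PROOF OF THEOREM 2. We construct two priors under which the design and the mean depend on common latent variables. Priors that couple two nuisance functions go back to Robins et al. [8]. Replacing normal variables by bounded ones with matching moments, on small groups of nearby observations, follows [13], [11] and [1]. Weights whose squares sum to one are also used in [1]. The new ingredient is a coupling across resolutions that produces covariance within clusters and almost none between them.

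*Step 1: Reduction.* Additional observations can be discarded, so we may take $n_i=N$. Let $Z_i$ be uniform, and let the entries of $X_{ir}$ be independent random signs, independent of everything else. Let the first component of $\boldsymbol\alpha_0$ be $\vartheta$, and let all other coefficient functions vanish. Take normal errors and random effects, with

$$
(+):\ \Sigma=0,\ \sigma^2=1;\qquad(-):\ \Sigma=\operatorname{diag}(4\delta,0,\dots,0),\ \sigma^2=1-4\delta .
$$

Here $\delta=c_2\delta_m$ for a small constant $c_2$.

After multiplying each response by the first entry of its $X$, we may discard the $X$'s. Given the design, the response vector $Y$ is normal with mean $\boldsymbol\vartheta=(\vartheta(U_a))_a$ and covariance

$$
\Delta_+=I\qquad\text{or}\qquad\Delta_-=I+4\delta(J-I).
$$

The matrix $J$ has $J_{aa'}=1$ if $a,a'$ are in the same cluster, and $J_{aa'}=0$ otherwise.

We will find priors on $\mathcal P$ under the two hypotheses whose marginal data densities satisfy

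$$
\text{(A.2)}\qquad \limsup_{m\to\infty}\|p_+-p_-\|_1\le5\eta .
$$

As $\eta$ is arbitrary, the theorem then follows from the usual reduction of estimation to testing. We use the following consequence of Pinsker's inequality: for covariance matrices $\mathbf C_\pm\succeq I/2$,

$$
\text{(A.3)}\qquad \|N(0,\mathbf C_+)-N(0,\mathbf C_-)\|_1\le C\|\mathbf C_+-\mathbf C_-\| .
$$

If $\bar s+\bar\gamma\ge1/4$, take $\vartheta=0$ and a uniform design. Then (A.3) gives (A.2), since $\|J-I\|\le Cm^{1/2}$.

From now on $\bar s+\bar\gamma<1/4$, and until the last paragraph $s,\gamma<1$. Fix $A_0$ so that the bound in Lemma 5 is at most $\eta+o(1)$. Constants $C$ may now depend on $A_0$. They do not depend on the small constants $c_1$ and $c_2\le c_1^2$, which are chosen in that order.

*Step 2: The priors.* For each box $Q\in\mathcal U_j$, choose a function $\phi_Q$ with values in $[0,1]$ and Lipschitz constant at most $Cv_j^{-1/d}$. Let it equal one on $Q$ and vanish outside the concentric box of twice the side lengths. Define $\phi_B$ likewise for $B\in\mathcal Z_k$, and put

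$$
\psi_B=\phi_B\Big/\Big(\sum_{B'\in\mathcal Z_k}\phi_{B'}^2\Big)^{1/2}.
$$

Write $Q_j(u)$ for the box of $\mathcal U_j$ containing $u$, and set

$$
\Phi_j(u,u')=\phi_{Q_j(u')}(u),\qquad \Psi_k(z,z')=\sum_{B\in\mathcal Z_k}\psi_B(z)\psi_B(z').
$$

Both kernels take values in $[0,1]$ and equal one on the diagonal. They vanish at sup-norm distances exceeding $4v_j^{1/d}$ and $4v_k^{1/q}$, respectively.

One *copy* of the construction uses independent latent variables with law $\pi$. These are $\xi_Q$ and $\xi'_Q$ for $Q\in\mathcal U_j$, $0\le j\le2L$, and $\zeta_{\nu,B}$ for $\nu=(j,k,l)\in\mathcal S$, $B\in\mathcal Z_k$. Let $\mathbf i_j,\mathbf i'_j$, $0\le j\le2L$, be the coordinate vectors of $\mathbb R^{4L+2}$. Put

$$
\mathbf v_\nu=\mathbf i_j+\operatorname{sgn}(\chi_\nu)\mathbf i'_l,\qquad
\rho_\nu^2=\delta|\chi_\nu|\,c_1^{-2}(v_jv_l)^{-\bar s},
$$

$$
W(u)=\sum_j\big(\xi_{Q_j(u)}\mathbf i_j+\xi'_{Q_j(u)}\mathbf i'_j\big),\qquad
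V(z)=\sum_{\nu\in\mathcal S}\rho_\nu\mathbf v_\nu\sum_{B\in\mathcal Z_k}\psi_B(z)\zeta_{\nu,B},
$$

$$
\vartheta_1=c_1\sum_jv_j^{\bar s}\sum_{Q\in\mathcal U_j}\xi_Q\phi_Q,\qquad
\vartheta_2=c_1\sum_jv_j^{\bar s}\sum_{Q\in\mathcal U_j}\xi'_Q\phi_Q .
$$

The covariance function of $V$ is

$$
S(z,z')=\sum_{\nu\in\mathcal S}\rho_\nu^2\,\Psi_k(z,z')\,\mathbf v_\nu\mathbf v_\nu^T,
$$

and $S=S(z,z)$ does not depend on $z$.

Take independent copies indexed by $t=1,\dots,K_0$. With $\varphi_{\mathbf C}$ denoting the $N(0,\mathbf C)$ density, define

$$
g_t(z,u)=\frac{\varphi_{I-t^2S}\{W_t(u)-tV_t(z)\}}{\varphi_I\{W_t(u)\}},\qquad g=\prod_{t=1}^{K_0}g_t .
$$

If the latent variables are normal instead, the convolution formula gives

$$
\text{(A.4)}\qquad E_G\{g_t(z,u)\mid V_t\}=E_G\{g_t(z,u)\mid W_t\}=1 .
$$

Choose weights $\omega_t$ by solving the Vandermonde system

$$
\text{(A.5)}\qquad \sum_t\omega_tt^2=1,\qquad\sum_t\omega_tt^{2n}=0\quad(2\le n\le K_0).
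$$

Under the hypotheses $(\pm)$, the mean function is

$$
\vartheta_\pm=\sum_t(\vartheta_{1,t}\pm\omega_t\vartheta_{2,t}).
$$

Let $\Pi_u$ denote averaging over $u$. Let $\Pi_z$ be the $L^2(dz)$ projection onto the polynomials in $z$ of degree at most two. Under both hypotheses, the conditional design density is

$$
f(u\mid z)=1+\{(I-\Pi_z)(I-\Pi_u)(g-1)\}(z,u).
$$

*Step 3: Verification of the conditions.* Bounded overlap of the bumps gives

$$
\text{(A.6)}\qquad |\vartheta_\pm(u)-\vartheta_\pm(u')|\le Cc_1\sum_jv_j^{\bar s}\min\big(1,|u-u'|v_j^{-1/d}\big)\le Cc_1|u-u'|^s .
$$

Also $\|\vartheta_\pm\|_\infty\le Cm^{-\bar s}$, so (4) holds for small $c_1$.

On $\mathcal D$ we have $\bar s(j+l)+2\bar\gamma k\le\kappa L-(\kappa-\bar s)(j+l)/2$. By (A.1),

$$
\rho_\nu^2\le Cc_2c_1^{-2}\,\ell_1^{-1}v_k^{2\bar\gamma}\,2^{-(\kappa-\bar s)(j+l)/2}.
$$

For fixed $k$, the set $\mathcal S$ has $O(L)$ elements. If $\ell_1=1$, then $\kappa>\bar s$ and the last factor is summable. In every regime, therefore,

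$$
\sum_{j,l}\rho_{(j,k,l)}^2\le Cc_2c_1^{-2}v_k^{2\bar\gamma}.
$$

For fixed $k$, Lemma 3(b) shows that $|\sum_{j,l}x_\nu\mathbf v_\nu|^2\le12\sum_{j,l}x_\nu^2$. Summing over $k$ gives $|V(z)|\le Cm^{-\bar\gamma}$, $\|S\|\le Cm^{-2\bar\gamma}$ and

$$
\text{(A.7)}\qquad |V(z)-V(z')|\le\frac{Cc_2^{1/2}}{c_1}\sum_kv_k^{\bar\gamma}\min\big(1,|z-z'|v_k^{-1/q}\big)\le\frac{Cc_2^{1/2}}{c_1}|z-z'|^\gamma .
$$

In particular, $g_t$ is well defined for large $m$. Since $|W(u)|\le CL^{1/2}$, both $\|g-1\|_\infty$ and $\|f-1\|_\infty$ are at most $\epsilon_m=CL^{1/2}m^{-\bar\gamma}$.

By construction, $f(\cdot\mid z)$ integrates to one, $U$ is uniform, and the first two conditional moments of $Z$ given $U$ are those of the uniform law. Thus $\Omega$ is a constant positive definite matrix. Conditions (1), (2), (5) and (6) follow.

It remains to verify (3). The restrictions of $W_t$ to different boxes of $\mathcal U_0$ are independent, so

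$$
E_\pi\Big\|\int W_tW_t^T\,du-I\Big\|^2\le CL^2/M .
$$

With probability tending to one, therefore,

$$
\text{(A.8)}\qquad \int W_t(u)W_t(u)^T\,du\preceq2I\quad\text{for all }t .
$$

Omitting the copy index on $V$ and $W$,

$$
\log g_t(z,u)-\log g_t(z',u)=\big[tW(u)-\tfrac{t^2}2\{V(z)+V(z')\}\big]^T(I-t^2S)^{-1}\{V(z)-V(z')\}.
$$

So (A.7) and (A.8) give $\|g(z,\cdot)-g(z',\cdot)\|_2\le Cc_2^{1/2}c_1^{-1}|z-z'|^\gamma$.

The operator $I-\Pi_u$ is a contraction. The term involving $\Pi_z$ is a polynomial in $z$ with coefficients $O(\epsilon_m)$. Since $f\ge1/2$, condition (3) holds on the event (A.8) when $c_2$ is small.

*Step 4: Replacing $f$ by $g$.* If $u,u'$ are not within linking distance, then $W(u)$ and $W(u')$ use disjoint latent variables. The same holds for $V(z)$ and $V(z')$ if $z,z'$ are not within linking distance. In either case, (A.4) and Lemma 4 give

$$
E_\pi[\{g(z,u)-1\}\{g(z',u')-1\}]=O(m^{-3}).
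$$

In all cases this expectation is at most $\epsilon_m^2$ in absolute value. Each of the two proximity conditions holds on a set of measure $O(m^{-1})$, and $\Pi_z$ has a bounded kernel. Hence

$$
E_\pi\|\Pi_u(g-1)\|_2^2+E_\pi\|\Pi_z(g-1)\|_2^2=o(m^{-1}),\qquad E_\pi\Big\{\iint(g-1)\Big\}^2=o(m^{-2}).
$$

By Markov's inequality there is an event $\mathcal A$, of probability tending to one, on which (A.8) holds and, uniformly,

$$
\|\Pi_u(g-1)\|_2^2+\|\Pi_z(g-1)\|_2^2+\Big|\iint(g-1)\Big|=o(m^{-1}).
$$

The two priors are obtained by conditioning the latent variables on $\mathcal A$.

Put $F_1=\prod_{r\le N}f(u_r\mid z)$ and $F_2=\prod_{r\le N}g(z,u_r)$. On $\mathcal A$,

$$
\int F_2=\int\{1+\Pi_u(g-1)\}^N\,dz=1+o(m^{-1}),\qquad
\int(\sqrt{F_1}-\sqrt{F_2})^2\le C\|f-g\|_2^2=o(m^{-1}).
$$

Thus $\int\sqrt{F_1F_2}=1+o(m^{-1})$. The $m$-fold products of $F_1$ and $F_2$ consequently have Hellinger distance, and hence $L^1$ distance, $o(1)$. Define

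$$
h_\pm=E_\pi\Big[\varphi_{\Delta_\pm}(Y-\boldsymbol\vartheta_\pm)\prod_bg(Z_b,U_b)\Big].
$$

Let $h^{\mathcal A}_\pm\le h_\pm$ be the same expectation with the factor $\mathbf 1_{\mathcal A}$ inserted. We have shown that

$$
\text{(A.9)}\qquad \|p_\pm-h_\pm^{\mathcal A}\|_1=o(1).
$$

*Step 5: Passing to normal latent variables.* Define $h^G_\pm$ as $h_\pm$ with $E_G$ in place of $E_\pi$, and put $\mathcal F'=\mathcal F\cap\{\|Y\|_\infty\le\log m\}$.

Different components of $\mathcal H$ involve disjoint latent variables, and $\Delta_\pm$ is block diagonal over clusters. On $\mathcal F'$, the ratio $h_\pm/\varphi_{\Delta_\pm}(Y)$ is therefore a product of at most $m$ expectations of the kind in Lemma 4. Hence

$$
\text{(A.10)}\qquad h_\pm=\{1+o(1)\}h^G_\pm\quad\text{uniformly on }\mathcal F'.
$$

On $\mathcal F$ we have $E_G\prod_bg(Z_b,U_b)=1$. To see this, take a leaf of $\mathcal H$. Its latent variables occur in just one factor, which integrates to one by (A.4). Delete that edge and repeat.

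Weighting the normal latent variables by this product thus gives a probability law. It is centered normal, since $\log g$ is a quadratic form plus a constant. Consequently, on $\mathcal F$,

$$
\text{(A.11)}\qquad h^G_\pm=\varphi_{\mathbf C_\pm}(Y),\qquad \mathbf C_\pm=\Delta_\pm+\operatorname{cov}_*(\boldsymbol\vartheta_\pm),
$$

where $\operatorname{cov}_*$ refers to the weighted law. Under that law, different copies and different components remain independent.

*Step 6: The induced covariance.* Fix a component and a copy. Collect its $\xi$ and $\xi'$ variables in a vector $\mathbf w$ and its $\zeta$ variables in $\boldsymbol\zeta$. Write $W(U_b)=\mathsf E_b\mathbf w$ and $V(Z_b)=\mathsf F_b\boldsymbol\zeta$. Then $\mathsf E_b\mathsf E_b^T=I$ and $\mathsf F_b\mathsf F_{b'}^T=S(Z_b,Z_{b'})$. The weighted law has precision matrix

$$
\mathbf P(t)=I+\sum_b\big\{(\mathsf E_b,-t\mathsf F_b)^T(I-t^2S)^{-1}(\mathsf E_b,-t\mathsf F_b)-(\mathsf E_b,0)^T(\mathsf E_b,0)\big\}.
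$$

The sum has at most $N\log m$ terms. For complex $|t|\le m^{\bar\gamma/2}$ and large $m$, we therefore have $\|\mathbf P(t)-I\|_{\rm op}\le1/2$.

The $\mathbf w$-block of $\mathbf P(t)^{-1}$ is analytic on this disc. It is even in $t$, as one sees by changing the sign of $\boldsymbol\zeta$. A Schur complement calculation gives its expansion

$$
I+t^2\sum_{b\ne b'}\mathsf E_b^TS(Z_b,Z_{b'})\mathsf E_{b'}+\sum_{n\ge2}t^{2n}\mathbf N_n,
$$

where $\|\mathbf N_n\|_{\rm op}\le2m^{-\bar\gamma n}$ by Cauchy's estimate.

In $\operatorname{cov}_*\{\vartheta_{1,t}(U_a),\vartheta_{2,t}(U_{a'})\}$, the constant term is zero. By the definition of $\rho_\nu$, the coefficient of $t^2$ is $\delta T_{aa'}$, where

$$
T_{aa'}=\sum_{b\ne b'}\sum_\nu\chi_\nu\,\Phi_j(U_a,U_b)\,\Psi_k(Z_b,Z_{b'})\,\Phi_l(U_{a'},U_{b'}).
$$

Both the covariance and $T_{aa'}$ vanish if $a$ and $a'$ are in different components.

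The weights (A.5) remove the terms with $2\le n\le K_0$. The remaining terms are $O(m^{-3})$ in each entry. Changing the hypothesis changes the sign of these cross-covariances and nothing else in $\operatorname{cov}_*(\boldsymbol\vartheta_\pm)$. With $\mathcal E=T-(J-I)$, it follows that

$$
\text{(A.12)}\qquad \mathbf C_+-\mathbf C_-=-4\delta(J-I)+2\delta(T+T^T)+o(1)=2\delta(\mathcal E+\mathcal E^T)+o(1),
$$

uniformly on $\mathcal F$ and in Frobenius norm.

*Step 7: The size of $\mathcal E$.* In this step the design is uniform. For given $a,b,b',a'$, put

$$
x_j=\Phi_j(U_a,U_b),\qquad w_k=\Psi_k(Z_b,Z_{b'}),\qquad x'_l=\Phi_l(U_{a'},U_{b'}).
$$

Almost surely these sequences are eventually constant, with limits $\mathbf 1(a=b)$, $J_{bb'}$ and $\mathbf 1(a'=b')$. Summing the product of the limits over $b\ne b'$ gives $(J-I)_{aa'}$. Lemma 3(a) therefore yields

$$
\mathcal E_{aa'}=-\sum_{b\ne b'}\ \sum_{\nu\notin\mathcal D}\nabla x_j\nabla w_k\nabla x'_l .
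$$

A pair $(b,b')$ can contribute only if it forms a path of two edges in $\mathcal H$ from the $U$-group of $a$ to that of $a'$. On $\mathcal F$ there is at most one such pair, and it satisfies $\{a,b\}\cap\{a',b'\}=\varnothing$. Hence

$$
\|\mathcal E\|^2\mathbf 1_{\mathcal F}\le\sum_{\nu,\nu'\notin\mathcal D}n(\nu,\nu').
$$

Here $n(\nu,\nu')$ counts the quadruples with $\{a,b\}\cap\{a',b'\}=\varnothing$ for which the products of differences at $\nu$ and at $\nu'$ are both nonzero.

Write $\nu\vee\nu'=(j,k,l)$. For a counted quadruple, either $j=0$ and $a=b$, or $a\ne b$ and $|U_a-U_b|\le Cv_j^{1/d}$. The analogous alternatives hold for the clusters of $b,b'$ at level $k$, and for $a',b'$ at level $l$. These three requirements concern independent variables.

There are $mN$ choices of $b$. The choices of $a$, $b'$ and $a'$ then contribute factors of at most $C2^{-j}$, $C2^{-k}$ and $C2^{-l}$ to the expected count. So $E\,n(\nu,\nu')\le Cm2^{-|\nu\vee\nu'|}$. By Lemma 3(c) and (A.1),

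$$
\text{(A.13)}\qquad E(\|\mathcal E\|^2\mathbf 1_{\mathcal F})\le Cm\ell_22^{-L}\le C\delta_m^{-2}.
$$

*Step 8: Conclusion.* Combining (A.3) with (A.10)–(A.13) gives

$$
\int_{\mathcal F'}|h_+-h_-|\le Cc_2+o(1),\qquad \int_{\mathcal F'}h_\pm\le1+o(1).
$$

Lemma 5, applied conditionally on the latent variables, and a normal tail bound give $\int_{\mathcal F'}p_\pm\ge1-\eta-o(1)$. By (A.9) and $h_\pm\ge h_\pm^{\mathcal A}$,

$$
\int_{\mathcal F'}|h_\pm-p_\pm|\le\int_{\mathcal F'}(h_\pm-h^{\mathcal A}_\pm)+o(1)\le\eta+o(1).
$$

Thus $\|p_+-p_-\|_1\le4\eta+Cc_2+o(1)$, which proves (A.2) for small $c_2$.

Finally, $s<1$ and $\gamma<1$ were used only to sum the series in (A.6) and (A.7). At an endpoint, those sums acquire a factor of at most $C\log m$. Taking $c_1$ and $c_2$ to be small multiples of $(\log m)^{-1}$ and $(\log m)^{-4}$ compensates for it, and the rest of the proof is unchanged. $\square$

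PROOF OF THEOREM 3. Either kind of error by the stated test implies $\|\hat\Sigma-\Sigma\|\ge x\delta_m/2$, so the first assertion follows from Theorem 1.

For the second, the two priors constructed above have $\Sigma=0$ and $\|\Sigma\|=4c_2\delta_m$. If $x\le4c_2$, every test has risk at least $1-\|p_+-p_-\|_1/2$. Apply (A.2) with $\eta/3$ in place of $\eta$. $\square$

## REFERENCES

[1] Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[2] Behrens, M. et al. (2026). Distinguishing case-mix from context heterogeneity in prognostic regression model synthesis settings. arXiv:2608.12885.

[3] Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

[4] Griebel, M., Schneider, M. and Zenger, C. (1992). A combination technique for the solution of sparse grid problems. In *Iterative Methods in Linear Algebra* 263–281. North-Holland, Amsterdam.

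[5] Li, S., Cai, T. T. and Li, H. (2022). Inference for high-dimensional linear mixed-effects models: A quasi-likelihood approach. *J. Amer. Statist. Assoc.* **117** 1835–1846.

[6] Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

[7] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2** 335–421.

[8] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

[9] Ruckstuhl, A. F., Welsh, A. H. and Carroll, R. J. (2000). Nonparametric function estimation of the relationship between two repeatedly measured variables. *Statist. Sinica* **10** 51–71.

[10] Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* **4** 240–243.

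[11] Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48** 3589–3618.

[12] Sun, Y., Zhang, W. and Tong, H. (2007). Estimation of the covariance matrix of random effects in longitudinal studies. *Ann. Statist.* **35** 2795–2814.

[13] Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36** 646–664.

[14] Zhang, W., Fan, J. and Sun, Y. (2009). A semiparametric model for cluster data. *Ann. Statist.* **37** 2377–2408.
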